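# The Optimal Cost of Differential Privacy in Offline Reinforcement Learning with Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy learned from logged medical or financial trajectories can reveal the people who produced them. We determine how much accuracy must be given up to prevent this in a linear Markov decision process (MDP). With $K$ trajectories, dimension $d$, horizon $H$ and feature coverage $\kappa$, our polynomial-time $\rho$-zCDP algorithm has suboptimality
$$\widetilde O\Big(H^2\sqrt{\tfrac{d}{\kappa K}}+\tfrac{H^2\sqrt d}{\kappa K\sqrt\rho}\Big)$$
for every $K$. We prove that the privacy term is optimal, and that the whole rate is minimax when $\kappa\lesssim 1/(dH)$. The best previous privacy term was $H^{11/2}d/(\kappa^{3/2}K\sqrt\rho)$, and it required $K\gtrsim H^{14}d/\kappa^5$. Our algorithm also attains the non-private variance-aware bound, with no additive term, once $K\gtrsim H^4(d+1/\rho)/\kappa$. This threshold is optimal for small $\rho$. Both upper bounds follow from one theorem that assumes no coverage.

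## 1 Introduction

Offline reinforcement learning (RL) turns a fixed collection of trajectories into a policy. When a trajectory is one patient's treatment history, the policy should depend very little on any one of them. Differential privacy (DP) [Dwork et al., 2006] formalizes this requirement.

Qiao and Wang [2022] initiated the theory of private offline policy learning. For linear MDPs, their Theorem 4.1 shows that the $\rho$-zCDP algorithm DP-VAPVI has suboptimality
$$\widetilde O\Big(\mathcal L^{\pi^\star}+\frac{H^{11/2}d}{\kappa^{3/2}K\sqrt\rho}\Big),\qquad \mathcal L^\pi:=\sqrt d\sum_{h=1}^H\mathbb E_\pi\|\phi(s_h,a_h)\|_{(\Lambda_h^\star)^{-1}},$$
where $\Lambda^\star_h$ is a variance-weighted covariance matrix. The theorem needs coverage of all feature directions, a very large sample, and normalized Bellman residuals smaller than $\sqrt d$. Its authors expected the dependence of the privacy term on $H$ and $d$ to be tight. We show that it is not, and we find the correct dependence.

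**Our contributions.**

- We give an algorithm, DP-FPVI, whose instance-dependent guarantee needs none of these three conditions (Theorem 3.1).
- Under feature coverage it attains the worst-case rate in the abstract and the bounds in Table 1 (Corollary 3.2). It also learns when only one policy is covered (Corollary 3.3).
- We prove matching lower bounds for the worst-case privacy term and, for small $\rho$, for both of our rows in Table 1 (Theorem 4.1).

| Algorithm | Requirement on $K$ | Term added to $\mathcal L^{\pi^\star}$ |
|---|---|---|
| DP-VAPVI [Qiao and Wang, 2022] | $\frac{H^{12}d^3+H^{14}d}{\kappa^5}+\frac{H^7d}{\kappa^2\rho}$ | $\frac{H^{11/2}d}{\kappa^{3/2}K\sqrt\rho}$ |
| LinPEVI-ADV+ [Xiong et al., 2023], non-private | $\frac{H^6d^2}{\kappa}$ | none |
| DP-FPVI | none | $\frac{H^4(d+\sqrt{d/\rho})}{\kappa K}$ |
| DP-FPVI | $\frac{H^4(d+1/\rho)}{\kappa}$ | none |

*Table 1: Variance-aware guarantees under feature coverage, up to logarithms, for $\rho\le1$.*

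**Related work.** We know of no later improvement on DP-VAPVI in this setting. Recent work on private RL with function approximation treats online learning [He and Zhou, 2026; He, 2026].

Without privacy, pessimistic value iteration for linear MDPs is due to Jin et al. [2021]. Yin et al. [2022] combined it with the variance-weighted regression of Zhou et al. [2021]. Xiong et al. [2023] observed that the analysis of Yin et al. overlooks the dependence between time steps, and they obtained $\mathcal L^{\pi^\star}$ by a reference-advantage decomposition. Our proof uses neither analysis.

Our regression weights build on Chen et al. [2025]. They characterize private linear regression by a matrix defined through a fixed-point equation, and compute it by a private iteration. Uncertainty-dependent weights also appear in He et al. [2022] and Zhou [2026], and jointly with variance weights in Zhou and Gu [2022].

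**A remark on technical novelty.** A trajectory enters $H$ regressions whose responses have range $H$, so ordinary composition treats its sensitivity as $H^{3/2}$. Under coverage, however, its $H$ Bellman residuals have total squared size $\widetilde O(H^2)$, by a total-variance argument in the spirit of Azar et al. [2017]. We charge each trajectory only for its residuals, using the individual filter of Feldman and Zrnic [2021].

The filter must never remove a trajectory, since value iteration runs backward and removal based on the future would bias earlier regressions. This is delicate because the residuals involve value functions fitted to the same trajectory. We use the privacy guarantee itself to control that dependence, as in adaptive data analysis [Dwork et al., 2015].

A second ingredient keeps the confidence radius at $\widetilde O(\sqrt d)$. Our penalty matrices have $d^2$ entries, but they depend on the regression data only through $\widetilde O(d)$ bits.

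## 2 Problem Setup

**Linear MDP.** We consider an episodic MDP with horizon $H\ge2$, a finite action set $\mathcal A$, and random rewards in $[0,1]$. Write $z=(s,a)$. A known feature map with $\|\phi(z)\|\le1$ gives the transitions $P_h(\cdot|z)=\langle\phi(z),\nu_h(\cdot)\rangle$ and the mean rewards $r_h(z)=\langle\phi(z),\theta_h\rangle$. As usual, $\|\theta_h\|\le\sqrt d$ and $\|\int f\,d\nu_h\|\le\sqrt d$ whenever $|f|\le1$.

We write $V_h^\pi$ for the value function of $\pi$ and $v^\pi$ for its expected return. A star denotes an optimal policy. Let $\mathcal T_hf=r_h+P_hf$, and let $\mathrm{Var}_hf(z)$ be the variance of $f$ under $P_h(\cdot|z)$.

**Offline setting.** The learner receives $K$ independent trajectories from an unknown behavior policy $\mu$, which may depend on the history within an episode. Let $\mathbb E_{\mu,h}$ denote expectation over $z_h$ under $\mu$. Put
$$\sigma_h^{\star2}=\max\{1,\mathrm{Var}_hV^\star_{h+1}\},\qquad \Lambda_h^\star=K\,\mathbb E_{\mu,h}[\phi\phi^\top/\sigma_h^{\star2}].$$
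The failure probability is $\delta$, and $\widetilde O$ hides constants and powers of $\log(2dHK/\delta)$. We write $[x]_I$ for $x$ clipped to the interval $I$.

### 2.1 Assumptions in offline RL

Let $\kappa=\min_h\lambda_{\min}(\mathbb E_{\mu,h}[\phi\phi^\top])\in[0,1/d]$. The following assumptions are used only in corollaries, and the algorithm knows neither parameter.

**Assumption 2.1 (Feature coverage).** $\kappa>0$.

**Assumption 2.2 (Single-policy coverage).** For a comparator $\pi$, we have $\mathbb E_\pi f(z_h)\le C^\pi\,\mathbb E_{\mu,h}f$ for all $h$ and all $f\ge0$.

### 2.2 Differential privacy in offline RL

Two datasets are neighbors if one trajectory is replaced. An algorithm is $\rho$-zCDP [Bun and Steinke, 2016] if, for all neighbors and all $q>1$, its two output laws have Rényi divergence $D_q\le q\rho$. We take $\rho\in(0,1]$. With a larger budget, one can run the algorithm at $\rho=1$.

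## 3 Results under linear MDP: DP-FPVI (Algorithm 1)

Let $L=\lceil C_0\log(2dHK/\delta)\rceil$ for a sufficiently large absolute constant $C_0$. The algorithm selects a sensitivity level $B\in\{H,H^{3/2}\}$ and uses
$$n=\Big\lfloor\frac K{L^3+1}\Big\rfloor,\quad \lambda=H^{-2},\quad\beta=2L^2\sqrt d,\quad k_0=L^{10}\big(dH^2+H\sqrt{d/\rho}\big),$$
$$b_1=L^4\big(H\sqrt d+B/\sqrt\rho\big),\qquad b_2=L^6\big(d+\sqrt{dH/\rho}\big).$$
It forms disjoint batches of $n$ trajectories: a *regression batch* $\mathcal D_0$, and *design batches* $\mathcal D_{j,t}$ for $j\le L$ and $t\le L^2$. Every step $h$ uses the same batches.

**Weights.** For a variance proxy $v(z)\in[1,H^2]$ and a matrix $M\succ0$, define
$$u_M(z)=\|\phi(z)\|_{M^{-1}},\qquad \omega_{v,M}=\frac1{v+b_1u_M+b_2u_M^2},\qquad G_{h,v}(M)=\lambda I+n\,\mathbb E_{\mu,h}[\omega_{v,M}\phi\phi^\top].$$
The three terms of the denominator give, respectively,
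$$\omega_{v,M}\,v\le1,\qquad \omega_{v,M}\,u_M\le1/b_1,\qquad\omega_{v,M}\,u_M^2\le1/b_2.\tag{1}$$

**Private components.** We use three subroutines. In the last two, $\phi$ and $\omega_{v,M}$ are evaluated at step $h$ of the trajectory $\tau$.

*Release$(g,\mathcal D)$.* The query $g$ maps trajectories to vectors, or to matrices with the Frobenius norm. Charge each $\tau\in\mathcal D$ the amount $\|g(\tau)\|^2$. Sum $g(\tau)$ over those $\tau\in\mathcal D$ whose total charge so far, including this one, is at most $\rho/4$. Return the sum with independent $\mathcal N(0,1)$ noise added to each entry.

*Design$(h,j,v)$.* Start from $M=I$. For $t=1,\dots,L^2$, compute
$$Y=\text{Release}\big(\sqrt dL^3\,\omega_{v,M}M^{-1/2}\phi\phi^\top M^{-1/2},\ \mathcal D_{j,t}\big),\qquad \widehat X=\frac M2+\lambda I+\frac{M^{1/2}(Y+Y^\top)M^{1/2}}{2\sqrt dL^3},$$
and, if $\widehat X\succ0$, set $M\leftarrow4K\,(\widehat X/4K)^{1-1/L}$. Return the final $M$.

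*Regress$(h,v,M,y)$.* Let $R_t=L^2\sqrt d+3H\sqrt{dK}\,(3/4)^t$ and $\eta_t=R_t/(L\sqrt d)$. Start from $w^0=0$. For $t=0,\dots,L-1$, compute
$$Y=\text{Release}\big(\eta_t^{-1}\omega_{v,M}M^{-1/2}\phi\,(y-\phi^\top w^t),\ \mathcal D_0\big),\qquad w^{t+1}=w^t+\eta_tM^{-1/2}Y-\lambda M^{-1}w^t.$$
Return the point of the grid $\mathcal W=K^{-1}\mathbb Z^d\cap[-2H\beta,2H\beta]^d$ nearest to $w^L$. Shrinking the noise along with the error radius follows Biswas et al. [2020].

---

**Algorithm 1: Differentially Private Filtered Pessimistic Value Iteration (DP-FPVI)**

1. Compute $\widehat k=\min_h\lambda_{\min}\big(\sum_{\tau=1}^K\phi(z_h^\tau)\phi(z_h^\tau)^\top\big)+\mathcal N(0,1/\rho)$. Set $B=H$ if $\widehat k\ge3k_0$, and $B=H^{3/2}$ otherwise.
2. Set $\widehat V_{H+1}=0$. For $h=H,\dots,1$:
   - Set $v_1\equiv H^2$. Define the responses $y_1=\widehat V_{h+1}(s^\tau_{h+1})$, $y_2=y_1^2/H$ and $y_3=r^\tau_h+y_1$.
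   - For $j=1,\dots,L$, compute $M_j=\text{Design}(h,j,v_j)$, then $\widehat w_{j,i}=\text{Regress}(h,v_j,M_j,y_i)$ for $i=1,2,3$, and then
   $$v_{j+1}=\Big[H[\phi^\top\widehat w_{j,2}]_{[0,H]}-[\phi^\top\widehat w_{j,1}]_{[0,H]}^2+3H\beta u_{M_j}\Big]_{[1,H^2]}.$$
   - Set $\widehat Q_h=[\phi^\top\widehat w_{L,3}-\beta u_{M_L}]_{[0,H-h+1]}$ and $\widehat V_h=\max_a\widehat Q_h(\cdot,a)$.
3. Output the policy $\widehat\pi$ that is greedy for $\widehat Q$.

---

**Estimating conditional variance.** The loop over $j$ maintains an upper confidence bound on the variance. A smaller bound gives better weights, which in turn give a smaller bound. This refinement removes the need for a minimum sample size.

**Main theorem.** The proof is in Appendix A, and the corollaries are proved in Appendix B.

**Theorem 3.1.** *DP-FPVI is $\rho$-zCDP. Let $\sigma_h^2=\max\{1,\mathrm{Var}_h\widehat V_{h+1}\}$, and let $N_h$ be the unique positive definite solution of*
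$$N_h=\lambda I+n\,\mathbb E_{\mu,h}\bigg[\frac{\phi\phi^\top}{\sigma_h^2+b_1\|\phi\|_{N_h^{-1}}+b_2\|\phi\|^2_{N_h^{-1}}}\bigg].\tag{2}$$
*For every linear MDP, every $\mu$ and every $K\ge1$, with probability at least $1-\delta$, all policies $\pi$ satisfy*
$$v^\pi-v^{\widehat\pi}\le\sum_{h=1}^H\mathbb E_\pi\Gamma_h(z_h),\qquad\Gamma_h:=\min\big\{H,\ 6\beta\|\phi\|_{N_h^{-1}}\big\}.\tag{3}$$
*On the same event, $B=H$ whenever $\kappa K\ge8k_0$.*

The algorithm uses only sums over the data, maxima over $\mathcal A$ and operations on $d\times d$ matrices. In real arithmetic its running time is polynomial in $d,H,K,|\mathcal A|$ and $L$.

**Corollary 3.2.** *Under Assumption 2.1, on the event of Theorem 3.1,*
$$v^\star-v^{\widehat\pi}\le\widetilde O\Big(H^2\sqrt{\frac d{\kappa K}}+\frac{H^2\sqrt d}{\kappa K\sqrt\rho}\Big),\tag{4}$$
*and every $\pi$ satisfies*
$$v^\pi-v^{\widehat\pi}\le\widetilde O\Big(\mathcal L^\pi+\frac{H^4(d+\sqrt{d/\rho})}{\kappa K}\Big).\tag{5}$$
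*If $\kappa K\ge L^{12}H^4(d+1/\rho)$, the second term of (5) can be deleted.*

**Corollary 3.3.** *Under Assumption 2.2, on the event of Theorem 3.1,*
$$v^\pi-v^{\widehat\pi}\le\widetilde O\Big(d\sqrt{\frac{C^\pi H^3}K}+\frac{C^\pi d^2H^2}K+\frac{C^\pi d^{3/2}H^{5/2}}{K\sqrt\rho}\Big).$$

**Comparison to DP-VAPVI.** The privacy term in (5) is smaller by a factor $H^{3/2}\sqrt{d/\kappa}$, and the one in (4) by a factor $H^{7/2}\sqrt{d/\kappa}$. Up to logarithms, the sample-size condition of DP-VAPVI implies the last condition of Corollary 3.2. So wherever the earlier theorem applies, we have no additive term.

The earlier theorem uses the empirical version of $\Lambda_h^\star$, with a ridge smaller than $\kappa$. In this range Fact D.1 shows that this version is $\preceq3\Lambda_h^\star$ with high probability, so our bound also holds with it.

**Comparison to non-private algorithms.** Since $v^\star\le H$, bound (4) matters only when $\kappa K\ge dH^2$. Its privacy term is then at most its statistical term for every $\rho\ge1/(dH^2)$. For $\rho\ge1/d$, we reach $\widetilde O(\mathcal L^{\pi^\star})$ with $\widetilde O(H^4d/\kappa)$ trajectories, compared with $\widetilde O(H^6d^2/\kappa)$ in Xiong et al. [2023].

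## 4 Tightness of our results

Call an algorithm *$\alpha$-stable* if its output laws on neighboring datasets are within total variation distance $\alpha$. A $\rho$-zCDP algorithm is $\sqrt\rho$-stable by Pinsker's inequality. An $(\epsilon,\delta')$-DP algorithm is $(\epsilon+\delta')$-stable. A *$\kappa$-instance* is a linear MDP with a Markov behavior policy whose feature coverage is at least $\kappa$. The proofs for this section are in Appendix C.

**Theorem 4.1.** *There is an absolute constant $c>0$ such that the following holds for all $d\ge9$, $H\ge2$, $K\ge1$, $0<\kappa\le c/d$ and every $\alpha$-stable algorithm.*

*(a) On some $\kappa$-instance, $\mathbb E[v^\star-v^{\widehat\pi}]\ge c\min\{H,\ H^2\sqrt d/(\alpha\kappa K)\}$.*

*(b) If $\kappa\le c/(dH)$, then on some $\kappa$-instance, $\mathbb E[v^\star-v^{\widehat\pi}]\ge c\min\{H,\ H^2\sqrt{d/(\kappa K)}\}$.*

*(c) If $\gamma\ge1$, $\kappa\le c/(\gamma dH)$ and $H^4+dH^2\le\kappa K\le H^4/(\gamma\alpha)^2$, then on some $\kappa$-instance,*
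$$\mathbb E[v^\star-v^{\widehat\pi}]\ge cH^2\sqrt{\frac d{\kappa K}}\qquad\text{while}\qquad\mathcal L^{\pi^\star}\le\frac{H^2}{c}\sqrt{\frac d{\gamma\kappa K}}.$$

Taking $\delta=1/(2K)$ turns our upper bounds into bounds in expectation. Part (a) then shows that the privacy term in (4) is optimal. Together with (b), it shows that for $\kappa\le c/(dH)$ the minimax risk under $\rho$-zCDP is
$$\widetilde\Theta\Big(\min\Big\{H,\ H^2\sqrt{\frac d{\kappa K}}+\frac{H^2\sqrt d}{\kappa K\sqrt\rho}\Big\}\Big).$$

Part (c) explains why (5) has $H^4$ where (4) has $H^2$. Suppose a $\rho$-zCDP algorithm guarantees $A\,\mathcal L^{\pi^\star}+A'H^4\sqrt d/(\kappa K\sqrt\rho)$ with $A\ge1$. Take $\gamma=4A^2/c^4$ and $\kappa K=H^4/(\gamma^2\rho)$, which (c) allows when $\rho\le1/(2\gamma^2d)$. The first term of the guarantee is then at most half of the lower bound, which forces $A'\ge c/(2\gamma)=\Omega(A^{-2})$.

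For such $\rho$, the privacy-dependent parts dominate both the additive term in (5) and the threshold $H^4(d+1/\rho)/\kappa$. Both are therefore optimal up to logarithms.

The next result shows that the extra factor $\sqrt H$ in Corollary 3.3 is necessary when $\mu$ may depend on the history.

**Proposition 4.2.** *Let $H\ge4$. For every $\rho$-zCDP algorithm there is a linear MDP with $d=9$, and a behavior policy that mixes two deterministic policies and has $C^{\pi^\star}\le2$, on which $\mathbb E[v^\star-v^{\widehat\pi}]=\Omega(\min\{H,\ H^{5/2}/(K\sqrt\rho)\})$.*

## 5 Conclusion and future works

Under feature coverage, the worst-case cost of privacy in linear MDPs is $H^2\sqrt d/(\kappa K\sqrt\rho)$. For small $\rho$, insisting on the variance-aware leading term raises it by a factor $H^2$. One algorithm attains both rates.

Three questions remain. We have not matched the statistical term of (4) when $\kappa\gg1/(dH)$. We do not claim that the dependence on $d$ in Corollary 3.3 is optimal. Finally, our logarithmic factors are large, and a practical implementation would need to reduce them.

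## A Proof of Theorem 3.1

### A.1 Proof sketch

The *core* is line 2 of Algorithm 1 run with a fixed, non-random $B$. Call $B$ *admissible* if $B=H^{3/2}$, or if $B=H$ and $\kappa K\ge k_0$.

We first prove that the core is private on every input. We then show that Design returns an approximate fixed point of $G_{h,v}$, and that every trajectory has small total squared residual. For admissible $B$, an induction over the queries shows that the filter removes nobody and that all regressions are accurate. Finally, line 1 selects an admissible $B$.

Numerical inequalities below use that $C_0$, and hence $L$, is large. In particular, $\log|\mathcal W|\le dL/10$ and $(4KH^2)^{1/L}\le1.1$.

### A.2 Proof of the privacy guarantee

**Lemma A.1.** *The sequence of answers in the core is $\rho/2$-zCDP, and Algorithm 1 is $\rho$-zCDP.*

*Proof.* We give the Gaussian case of the filter argument of Feldman and Zrnic. Consider neighbors that differ in $\tau$ versus $\tau'$. Given the earlier answers, the next query is fixed, and each trajectory's contribution depends only on that trajectory.

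Let $\Delta_l$ be the difference between the two conditional means of the $l$-th answer. The contributions of $\tau$ have squared norms summing to at most $\rho/4$, and so do those of $\tau'$. Hence $\sum_l\|\Delta_l\|^2\le\rho$ along every sequence of answers.

Under the second dataset, the likelihood ratio is $\exp\sum_l(\langle\Delta_l,Z_l\rangle-\|\Delta_l\|^2/2)$, where $Z_l$ is standard Gaussian given the past. Its $q$-th power is
$$\exp\sum_l\Big(q\langle\Delta_l,Z_l\rangle-\frac{q^2}2\|\Delta_l\|^2\Big)\cdot\exp\Big(\frac{q(q-1)}2\sum_l\|\Delta_l\|^2\Big).$$
The first factor has mean one, and the second is at most $e^{q(q-1)\rho/2}$. Thus $D_q\le q\rho/2$.

The statistic in line 1 has sensitivity at most one by Weyl's inequality, so its release is $\rho/2$-zCDP. Adaptive composition (Fact D.4) finishes the proof. ∎

### A.3 Proof of the sub-optimality bound

#### A.3.1 Some preparation

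By the definition of the weights, $G=G_{h,v}$ is monotone in the semidefinite order and satisfies
$$\lambda I\preceq G(M)\preceq2KI,\qquad G(aM)\preceq aG(M)-(a-1)\lambda I\quad(a\ge1).\tag{6}$$

**Lemma A.2 (Comparison).** *If $N,M\succ0$ satisfy $N\preceq G(N)$ and $G(M)\preceq M$, then $N\preceq M$. Moreover, $G$ has exactly one fixed point.*

*Proof.* Let $a$ be the least number with $N\preceq aM$. If $a>1$, then $N\preceq G(aM)\preceq aM-(a-1)\lambda I$, contradicting minimality. This proves the comparison and uniqueness. The iterates of $G$ from $\lambda I$ increase and are bounded, so by continuity they converge to a fixed point. ∎

**Lemma A.3.** *Suppose $B=H$ and $\kappa K\ge k_0$. Put $m=\max\{H\sqrt{3/(n\kappa)},\ 3b_1/(n\kappa)\}$. Then $n\ge K/(2L^3)$, $6\beta m\le1$, and $u_{N_h}\le m$ everywhere.*

*Proof.* Since $K\ge L^{10}$, we have $n\ge K/(2L^3)$. The definition of $k_0$ then gives
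$$n\kappa\ge\max\{108\beta^2H^2,\ 18\beta b_1,\ 3b_2\},$$
so $6\beta m\le1$. Each of $H^2$, $b_1m$ and $b_2m^2$ is at most $n\kappa m^2/3$. Therefore, for every proxy $v$,
$$G_{h,v}(m^{-2}I)\succeq\frac{n\kappa}{H^2+b_1m+b_2m^2}I\succeq m^{-2}I.$$
Lemma A.2 gives $N_h\succeq m^{-2}I$. ∎

#### A.3.2 Utility analysis

A design trajectory receives one query per step $h$. By (1), its total charge is at most $HdL^6/b_2^2\le\rho/4$. So design trajectories are never removed.

Draw all Gaussian noise in advance. A *code* is an element $(\widehat w_{j,i})_{j\le L,i\le3}$ of $\mathcal W^{3L}$. To *replay* step $h$ with a code, skip the calls to Regress and read their outputs from the code. The replay produces all $v_j$, all $M_j$ and $\widehat V_h$. It reads only the design batches and the design noise, and uses neither $\mathcal D_0$ nor $\widehat V_{h+1}$. The actual step $h$ coincides with the replay of the code that it produces.

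For $\widehat V_{h+1}$ obtained from any replay, each response satisfies $y_i\in[0,H]$ and $\mathbb E[y_i|z_h]=\phi^\top w_{h,i}$ with $\|w_{h,i}\|\le H\sqrt d$. Here $\widehat V_{h+1}$ is treated as a fixed function. Define the residual $\varepsilon_{h,i}=y_i-\phi^\top w_{h,i}$. Since $x\mapsto x^2/H$ is 2-Lipschitz on $[0,H]$ and rewards lie in $[0,1]$,
$$|\varepsilon_{h,i}|\le H,\qquad\mathbb E[\varepsilon_{h,i}^2\mid z_h]\le4\sigma_h^2.\tag{7}$$

**Lemma A.4.** *With probability at least $1-\delta/8$, every noise vector has norm at most $3\sqrt{dL}$, and the following hold for all $h,j,i$ and all pairs of codes for steps $h$ and $h+1$. Write $M=M_j$ and $\omega=\omega_{v_j,M_j}$.*

1. *$0.4M\preceq G_{h,v_j}(M)\preceq0.6M$ and $\lambda I\preceq M\preceq5KI$.*
2. *$\widehat G:=\lambda I+\sum_{\mathcal D_0}\omega\phi\phi^\top$ satisfies $M/3\preceq\widehat G\preceq M$.*
3. *If $v_j\ge\sigma_h^2$ everywhere, then $\|\sum_{\mathcal D_0}\omega\phi\,\varepsilon_{h,i}\|_{M^{-1}}\le10L\sqrt d$.*

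*Proof.* There are at most $4HL^3$ queries. By Fact D.3, except with probability $4HL^3e^{-L/2}$, all noise vectors and matrices have operator norm at most $3\sqrt{dL}$.

*Part 1.* We use a contraction argument like the one for Lewis weights [Cohen and Peng, 2015]. Let
$$\operatorname{dist}(M,M')=\min\{x\ge0:e^{-x}M\preceq M'\preceq e^xM\}.$$
Fix $h$, a code and $j$. Put $G=G_{h,v_j}$, $X(M)=M/2+G(M)$ and $F(M)=4K(X(M)/4K)^{1-1/L}$.

By monotonicity and (6), $X$ does not increase distances. The power $1-1/L$ is operator monotone, so it contracts distances by the factor $1-1/L$, and hence so does $F$. On the compact set $\{\lambda I\preceq M\preceq4KI\}$ we have $X(M)\preceq F(M)\preceq1.1X(M)$, and $F$ maps this set into itself. Its fixed point $M^\circ$ therefore satisfies
$$0.409M^\circ\preceq G(M^\circ)\preceq0.5M^\circ.\tag{8}$$

In the replay, $v_j$ and the matrix $M$ entering iteration $t$ are independent of $\mathcal D_{j,t}$. Conjugate the summands $\omega_{v_j,M}\phi\phi^\top$ by $X(M)^{-1/2}$. By (1) they then have norm at most $2/b_2$, and their expectations sum to at most $I$. By Fact D.1, their sum is within $4L^{-2}$ of its mean, except with probability $2de^{-3dL^2}$. We take a union bound over the at most $e^{dL^2}$ choices of $h$, code, $j$ and $t$.

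After the same conjugation, the noise in $\widehat X$ has norm at most $6L^{-5/2}$. Hence $\widehat X\succ0$ and $\operatorname{dist}(\widehat X,X(M))\le6L^{-2}$. Each iteration thus maps a distance $x$ from $M^\circ$ to at most $(1-1/L)x+6L^{-2}$.

The initial distance is at most $L$, so the final one is at most $Le^{-L}+6/L\le0.01$. Since $G$ does not increase distances, (8) gives Part 1.

*Part 2.* Condition on the design batches and the design noise. All replays are now fixed, and $\mathcal D_0$ is independent of them. The same application of Fact D.1 gives $\pm(\widehat G-G(M))\preceq4L^{-2}X(M)\preceq M/20$. Combine this with Part 1.

*Part 3.* Fix a unit vector $x$. The variables $\omega\,x^\top M^{-1/2}\phi\,\varepsilon_{h,i}$, for $\tau\in\mathcal D_0$, are independent and centered. By (1) and (7), they are bounded by $H/b_1$ and have total variance at most $4x^\top M^{-1/2}G(M)M^{-1/2}x\le4$.

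By Fact D.2, their sum is at most $5L\sqrt d$, except with probability $e^{-2dL^2}$. Let $x$ range over a $1/2$-net of the sphere of size $5^d$, which costs a factor two. The number of events is at most $3HL\,5^d|\mathcal W|^{6L}\le e^{dL^2}$.

All the failure probabilities sum to at most $\delta/8$. ∎

#### A.3.3 An intermediate result: bounding the residuals of a trajectory

Suppose $f_t,f_{t+1}$ take values in $[0,H]$ and $P_tf_{t+1}(s,a)\le f_t(s)+\zeta$ with $\zeta\ge0$. Put $\psi_t=H-f_t$. Then $\psi_t(s)^2-(P_t\psi_{t+1}(s,a))^2\le2H\zeta$, and therefore
$$\mathrm{Var}_tf_{t+1}(s,a)\le P_t\psi_{t+1}^2(s,a)-\psi_t(s)^2+2H\zeta.\tag{9}$$

**Lemma A.5.** *In the core, let $h_0\in\{1,\dots,H\}$ be the smallest index such that $P_t\widehat V_{t+1}(s,a)\le\widehat V_t(s)+1$ for all $h_0<t\le H$ and all $(s,a)$. With probability at least $1-\delta/8$, every $\tau\in\mathcal D_0$ satisfies*
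$$\sum_{t\ge h_0}\sum_{i=1}^3\varepsilon_{t,i}(\tau)^2\le128H^2L.$$

*Proof.* Put $U_t=\varepsilon_{t,1}^2+\mathrm{Var}_t\widehat V_{t+1}(z_t)\le2H^2$. By Jensen's inequality and the Lipschitz bound,
$$\varepsilon_{t,2}^2\le4\,\mathbb E_{s'\sim P_t(\cdot|z_t)}\big(\widehat V_{t+1}(s_{t+1})-\widehat V_{t+1}(s')\big)^2=4U_t.$$
Also $\varepsilon_{t,3}^2\le2+2U_t$. Hence $\sum_i\varepsilon_{t,i}^2\le7U_t+2$.

The sequence $o$ of answers determines $\widehat V$ and $h_0$. Call $(o,\tau)$ *bad* if $\sum_{t\ge h_0}U_t>18H^2L$. It suffices to rule out bad pairs.

*Step 1: an independent trajectory.* Fix $o$ and draw $\tau$ from $\mu$. Given the history up to $z_t$, the mean of $U_t$ is $2\mathrm{Var}_t\widehat V_{t+1}(z_t)$. Bound the variance at $t=h_0$ by $H^2$, and telescope (9) with $\zeta=1$ for $t>h_0$. For every $l\ge h_0$ this gives
$$\mathbb E\Big[\sum_{t\ge l}U_t\ \Big|\ \text{history up to }s_l\Big]\le8H^2.$$
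Cut $U_{h_0},U_{h_0+1},\dots$ into consecutive blocks, closing a block when its sum reaches $16H^2$. Every block has sum less than $18H^2$. By Markov's inequality, given the past, each new block closes with probability at most $1/2$. A bad pair requires $L$ closed blocks, so it has probability at most $2^{-L}$.

*Step 2: a trajectory in the data.* Fix a position in $\mathcal D_0$, with trajectory $\tau$. Let $o'$ be the answers when $\tau$ is replaced by an independent copy. Given both datasets, Lemma A.1 bounds the divergence $D_2$ between the laws of $o$ and $o'$ by $\rho\le1$. Cauchy–Schwarz gives, conditionally on the datasets,
$$\mathbb P[(o,\tau)\text{ bad}]\le\big(e\,\mathbb P[(o',\tau)\text{ bad}]\big)^{1/2}.$$
By Jensen's inequality the same holds unconditionally. Since $o'$ is independent of $\tau$, Step 1 bounds the right side by $(e2^{-L})^{1/2}$. A union bound over $\mathcal D_0$ finishes the proof. ∎

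Lemma A.5 uses only privacy, which holds whether or not the filter removes anyone. We may therefore use it to prove that nobody is removed.

#### A.3.4 Validity of our pessimism

**Lemma A.6.** *Let $B$ be admissible. On the events of Lemmas A.4 and A.5, for all $h$ and $z$,*
$$0\le\mathcal T_h\widehat V_{h+1}(z)-\widehat Q_h(z)\le\Gamma_h(z).\tag{10}$$

*Proof.* Steps 1 and 2 concern any initial segment of the run in which no trajectory has been removed. Step 3 extends the segment by one query, so by induction it covers the whole run.

*Step 1: regression.* Consider a call to Regress with $v_j\ge\sigma_h^2$. Write $M=M_j$, $w=w_{h,i}$ and $e_t=M^{1/2}(w^t-w)$. With $Z_t$ the noise vector, the update reads
$$e_{t+1}=(I-M^{-1/2}\widehat GM^{-1/2})e_t+M^{-1/2}\Big(\sum_{\mathcal D_0}\omega\phi\,\varepsilon_{h,i}-\lambda w\Big)+\eta_tZ_t.$$
We have $\|e_0\|\le\sqrt{5K}\,H\sqrt d\le R_0$ and $\|\lambda w\|_{M^{-1}}\le\sqrt\lambda\|w\|\le\sqrt d$. If $\|e_t\|\le R_t$, Lemma A.4 gives
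$$\|e_{t+1}\|\le\tfrac23R_t+11L\sqrt d+3R_t/\sqrt L\le\tfrac34R_t+\tfrac14L^2\sqrt d=R_{t+1}.$$
So every computed iterate satisfies $\|e_t\|\le R_t$.

At the end, $R_L\le L^2\sqrt d+1$ and $\|w^L\|\le H\sqrt d+HR_L\le H\beta$. Rounding therefore moves each coordinate by at most $1/(2K)$, which costs at most $2\sqrt d$ in the $M$-norm. Thus $\|\widehat w_{j,i}-w\|_M\le\beta$, and
$$|\phi^\top(\widehat w_{j,i}-w_{h,i})|\le\beta u_{M_j}\quad\text{everywhere}.\tag{11}$$

*Step 2: variance refinement.* Initially $v_1=H^2\ge\sigma_h^2$. If $v_j\ge\sigma_h^2$, then by (11) the plug-in variance in Algorithm 1 has error at most $3H\beta u_{M_j}$. Since $6H\beta\le b_1$,
$$\sigma_h^2\le v_{j+1}\le\sigma_h^2+b_1u_{M_j}.\tag{12}$$
So Step 1 applies in every round.

Set $a_1=4H^2$ and $a_{j+1}=2\sqrt{a_j}$. This sequence decreases to $4$, and $a_L\le9$. We claim that $M_j\succeq N_h/a_j$. Write $u=u_{N_h}$. It suffices to show that
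$$v_j+b_1\sqrt{a_j}\,u+b_2a_ju^2\le a_j(\sigma_h^2+b_1u+b_2u^2).\tag{13}$$
Indeed, (13) and (2) give $G_{h,v_j}(N_h/a_j)\succeq N_h/a_j$. Lemma A.4 gives $G_{h,v_j}(M_j)\preceq M_j$, so Lemma A.2 applies.

For $j=1$, (13) holds because $v_1\le a_1\sigma_h^2$. If the claim holds for $j$, then (12) gives $v_{j+1}\le\sigma_h^2+b_1\sqrt{a_j}\,u$. Since $\sqrt{a_j}+\sqrt{a_{j+1}}\le a_{j+1}$, (13) holds for $j+1$.

Hence $u_{M_L}\le3u_{N_h}$. By (11), the unclipped value of $\widehat Q_h$ lies between $\mathcal T_h\widehat V_{h+1}-6\beta u_{N_h}$ and $\mathcal T_h\widehat V_{h+1}$. As $\mathcal T_h\widehat V_{h+1}\in[0,H-h+1]$, clipping gives (10) for every completed step.

*Step 3: the filter.* Design queries remove nobody. Consider the next regression query, issued at step $h$. It is built from an iterate with $\|e_t\|\le R_t$, as were all earlier ones. By (1) and $\eta_t\ge L$, such a query satisfies
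$$\|g(\tau)\|\le\frac{\omega u_M(|\varepsilon_{h,i}|+u_MR_t)}{\eta_t}\le\frac{|\varepsilon_{h,i}|}{b_1L}+\frac{L\sqrt d}{b_2}.$$
There are $L^2$ queries for each step and response. The total charge of $\tau$, including the present query, is therefore at most
$$\frac2{b_1^2}\sum_{l\ge h}\sum_{i=1}^3\varepsilon_{l,i}(\tau)^2+\frac{6HdL^4}{b_2^2}.\tag{14}$$

We claim that the double sum is at most $128B^2L$. If $B=H^{3/2}$, this follows from (7). If $B=H$, then (10) and Lemma A.3 give, for every completed step $l>h$,
$$\widehat V_l(s)\ge\widehat Q_l(s,a)\ge P_l\widehat V_{l+1}(s,a)-1.$$
Thus $h_0\le h$, and Lemma A.5 proves the claim.

So (14) is at most $256\rho/L^7+6\rho/L^8\le\rho/4$, and the query removes nobody. ∎

By backward induction, (10) and the greedy choice of $\widehat\pi$ give, for every $\pi$,
$$\widehat V_h\le V_h^{\widehat\pi},\qquad V_h^\pi(s)-\widehat V_h(s)\le\mathbb E_\pi\Big[\sum_{t\ge h}\Gamma_t(z_t)\ \Big|\ s_h=s\Big].\tag{15}$$
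This proves (3) for the core with an admissible $B$.

### A.4 Put everything together

Let $\bar k$ be the statistic in line 1 before noise is added. If $\kappa K\ge2L$, Fact D.1 gives $\bar k\ge\kappa K/2$ except with probability $Hde^{-L/4}$. Otherwise $\bar k\ge\kappa K/2-L$ trivially. Fact D.2, applied in a direction attaining $\kappa$, gives $\bar k\le2\kappa K+L$ except with probability $e^{-L}$. The noise exceeds $L/\sqrt\rho$ in absolute value with probability at most $2e^{-L^2/2}$.

Hence, with probability at least $1-\delta/4$,
$$\kappa K/2-k_0\le\widehat k\le2\kappa K+k_0.$$
On this event the selected $B$ is admissible, and it equals $H$ if $\kappa K\ge8k_0$.

The actual run agrees with the core for the selected $B$. There are at most two admissible values, and each core fails with probability at most $\delta/4$. A union bound and Lemma A.1 complete the proof. ∎

## B Proofs of the corollaries

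### B.1 Proof of Corollary 3.2

If $\kappa K<8k_0$, then $dH^2/(\kappa K)$ or $H\sqrt{d/\rho}/(\kappa K)$ is at least $1/(16L^{10})$. In this case (4) and (5) follow from $v^\star\le H$.

Now let $\kappa K\ge8k_0$, so that $B=H$. Theorem 3.1 and Lemma A.3 give $v^\star-v^{\widehat\pi}\le6\beta Hm$, which is (4). For (5) we distinguish two cases.

*Case $b_1m>1$.* If $m$ equals the first term in its definition, then $m<b_1m^2=3b_1H^2/(n\kappa)$. Otherwise $m=3b_1/(n\kappa)$. Either way,
$$6\beta Hm\le\frac{18\beta b_1H^3}{n\kappa}=\widetilde O\Big(\frac{H^4(d+\sqrt{d/\rho})}{\kappa K}\Big).$$

*Case $b_1m\le1$.* By (15), $0\le V_h^\star-\widehat V_h\le6\beta Hm\le b_1m\le1$ for all $h$. Hence $\sigma_h\le2\sigma_h^\star$. Also $b_2m\le b_2/(6\beta)\le b_1$. The denominator in (2) is thus at most $4\sigma_h^{\star2}+2\le6\sigma_h^{\star2}$. It follows that $N_h\succeq\Lambda_h^\star/(12L^3)$, and (3) is $\widetilde O(\mathcal L^\pi)$.

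Finally, $\kappa K\ge L^{12}H^4(d+1/\rho)$ implies both $\kappa K\ge8k_0$ and $n\kappa\ge3b_1^2H^2$. This places us in the second case. ∎

### B.2 Proof of Corollary 3.3

We may assume $n\ge K/(4L^3)$, since otherwise $K=O(L^3)$ and the bound is trivial. Write $u=u_{N_h}$ and $\ell_h=u^2/(\sigma_h^2+b_1u+b_2u^2)$. Multiplying (2) by $N_h^{-1}$ and taking traces gives $n\,\mathbb E_{\mu,h}\ell_h\le d$. Thus $\mathbb E_\pi\ell_h(z_h)\le C^\pi d/n$.

One of the three terms in the denominator is at least a third of their sum. So $u\le\sigma_h\sqrt{3\ell_h}$, or $u\le3b_1\ell_h$, or $1\le3b_2\ell_h$. In all cases,
$$\Gamma_h\le6\beta\sigma_h\sqrt{3\ell_h}+(18\beta b_1+3Hb_2)\ell_h.$$

Let $S=\sum_h\mathbb E_\pi\Gamma_h(z_h)$. By (10), inequality (9) applies to $\widehat V$ with $\zeta=\Gamma_h$. Telescoping gives $\sum_h\mathbb E_\pi\sigma_h^2\le2H^2+2HS$. By Cauchy–Schwarz,
$$S\le6\beta\sqrt{\frac{3C^\pi dH}n(2H^2+2HS)}+(18\beta b_1+3Hb_2)\frac{C^\pi dH}n.$$
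Solving for $S$ yields
$$S=O\Big(\beta\sqrt{C^\pi dH^3/n}+(\beta^2H+\beta b_1+Hb_2)\,C^\pi dH/n\Big).$$
Substituting the parameters, with $B\le H^{3/2}$, proves the claim. ∎

## C Proofs of the lower bounds

### C.1 Proof of Theorem 4.1

We use a hypercube of actions as in Zhou et al. [2021], and stability in total variation as in Barber and Duchi [2014]. The data contain two kinds of probes. Sampling noise hides the signal in one kind, and privacy hides it in the other.

**The instances.** Let $k=d-3$ and $p_0=1/(8H)$, and fix $0<\Delta\le p_0/\sqrt k$. There are two states, *alive* and *dead*, which are equally likely initially. The unknown parameters are $\vartheta_h\in\{\pm\Delta\}^k$.

In the alive state, an action is a triple $(x,p,r)$ with feature $(x,1-p,p,r)/\sqrt3$. It pays $r$ and leads to the dead state with probability $p-\langle x,\vartheta_h\rangle$. The available actions are:

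- *working actions* $(x,p_0,1)$, with $x\in\{\pm k^{-1/2}\}^k\cup\{0\}$;
- the *idle action* $(0,0,0)$;
- *noisy probes* $(\pm e_i,1/2,0)$ and *quiet probes* $(\pm e_i,\Delta,0)$, for $i\le k$.

In the dead state every action acts as the triple $(0,1,0)$. This is a linear MDP with
$$\nu_h(\text{alive})=\sqrt3(\vartheta_h,1,0,0),\qquad\nu_h(\text{dead})=\sqrt3(-\vartheta_h,0,1,0),\qquad\theta_h=\sqrt3e_d.$$
The normalization holds because $\|\int f\,d\nu_h\|^2\le3(4\|\vartheta_h\|^2+2)\le9\le d$ for $|f|\le1$.

When alive, $\mu$ plays a uniformly random noisy probe with probability $q_1\le1/(4H)$, and a uniformly random quiet probe with probability $q_2\le1/4$. It divides the remaining probability equally between the idle action and $(0,p_0,1)$.

**Coverage.** Under $\mu$, the probability of dying in one step is at most $q_1/2+p_0\le1/(4H)$. So at each step the alive state has probability at least $1/4$. By sign symmetry, $\mathbb E_{\mu,h}[\phi\phi^\top]$ is block diagonal, and its first $k\times k$ block is at least $\frac{q_1+q_2}{12k}I$.

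In the last three coordinates, the dead state, the idle action and $(0,p_0,1)$ contribute the vectors $(0,1,0)$, $(1,0,0)$ and $(1-p_0,p_0,1)$, divided by $\sqrt3$. Each has probability at least $1/16$. These three vectors have bounded entries and determinant $\pm1$, so the second block is at least $c_0I$ for an absolute $c_0>0$.

We therefore have a $\kappa$-instance whenever $q_1+q_2\ge12k\kappa$ and $\kappa\le c_0$.

**Indistinguishability.** Let $\vartheta$ and $\vartheta'$ differ only in coordinate $(h,i)$, with trajectory laws $P$ and $P'$. Let $P''$ be the law in which noisy probes follow $\vartheta'$ and quiet probes follow $\vartheta$.

The chain rule gives $\mathrm{KL}(P\|P'')\le18\Delta^2q_1/k$. A direct coupling gives $\mathrm{TV}(P'',P')\le2\Delta q_2/k$. So datasets drawn from $P''$ and $P'$ can be coupled to differ in at most $2K\Delta q_2/k$ trajectories on average.

Apply Pinsker's inequality to the first pair and stability to the second. The output laws under $\vartheta$ and $\vartheta'$ are then within total variation distance
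$$T=3\Delta\sqrt{Kq_1/k}+2\alpha K\Delta q_2/k.\tag{16}$$

**Loss.** Replacing a non-working action by $(0,p_0,1)$ gains reward $1$ and loses at most $p_0H<1$ in continuation value. By backward induction, this replacement cannot lower a policy's value. It does not depend on $\vartheta$, so we may assume that $\widehat\pi$ uses only working actions.

Such a policy is alive at each step with probability at least $\frac12(1-2p_0H)=3/8$. Also $V^\star_{h+1}(\text{alive})\ge\frac78(H-h)$. Let $\bar x_h$ be the mean of $x$ under $\widehat\pi_h(\cdot|\text{alive})$. The performance difference identity gives
$$v^\star-v^{\widehat\pi}\ge\frac{21}{64}\sum_{h=1}^H(H-h)\frac\Delta{\sqrt k}\sum_{i=1}^k\big(1-\sqrt k\,\bar x_{h,i}\operatorname{sign}\vartheta_{h,i}\big).$$
Since $|\sqrt k\,\bar x_{h,i}|\le1$, each inner summand has expectation at least $1-T$ under a uniform $\vartheta$. Hence, if $T\le1/2$, some $\vartheta$ has
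$$\mathbb E[v^\star-v^{\widehat\pi}]=\Omega(H^2\Delta\sqrt d).\tag{17}$$

**Choice of parameters.** For small enough $c$, each row below satisfies all constraints above and gives $T\le1/2$ in (16).

| Part | $q_1$ | $q_2$ | $\Delta$ |
|---|---|---|---|
| (a) | $0$ | $12k\kappa$ | $\min\{p_0/\sqrt k,\ 1/(48\alpha\kappa K)\}$ |
| (b) | $12k\kappa$ | $0$ | $\min\{p_0/\sqrt k,\ 1/(30\sqrt{\kappa K})\}$ |
| (c) | $12k\kappa$ | $\gamma k\kappa/H^2$ | $1/(30\sqrt{\kappa K})$ |

The three lower bounds follow from (17).

It remains to bound $\mathcal L^{\pi^\star}$ in (c). There $2\Delta H^2\le1$, so quiet probes have $\sigma_h^\star=1$. The dead state, the idle action and $(0,p_0,1)$ have $\sigma_h^{\star2}\le H$. Keeping only these contributions, the coverage computation gives
$$\lambda_{\min}(\Lambda_h^\star)\ge K\min\Big\{\frac{q_2}{12k},\frac{c_0}H\Big\}=\Omega\Big(\frac{\gamma\kappa K}{H^2}\Big).$$
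Thus $\mathcal L^{\pi^\star}=O(H^2\sqrt{d/(\gamma\kappa K)})$. ∎

### C.2 Proof of Proposition 4.2

We use a rarely visited state as in Rajaraman et al. [2020], but concentrate all information about it in a few trajectories.

Take the states *main*, *side* and *dead*, the actions $0,1,2$, and one-hot features. Episodes start in main, which pays $1$. The other states pay $0$, and dead is absorbing. Let $p=\min\{1/(2H),\ c_1\sqrt{H/\rho}/K\}$ for a small constant $c_1$.

- At odd steps in main, action $0$ leads to side with probability $p$ and otherwise stays. The other actions lead to side surely.
- At even steps, main stays main. In side, a secret action $\vartheta_h\in\{1,2\}$ leads to main and the others lead to dead.

Side is unreachable at odd steps. Playing $0$ in main and $\vartheta_h$ in side maximizes the probability of main at every step, so it is optimal. With probability $p$, the behavior policy plays $1$ in main and $\vartheta_h$ in side for the whole episode. Otherwise it always plays $0$. Since $(1-p)^H\ge1/2$, we have $C^{\pi^\star}\le2$.

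Draw $\vartheta$ uniformly. Only $J\sim\mathrm{Bin}(K,p)$ trajectories depend on it. By group privacy (Fact D.4) and convexity of KL divergence,
$$I(\vartheta;\widehat\pi)\le\rho\,\mathbb EJ^2\le\rho(K^2p^2+Kp)\le2c_1H.$$
Let $l=\lfloor H/4\rfloor$, and let $f_i$ be the probability that $\widehat\pi$ plays a wrong action in side at step $2i$. The secret actions are independent, so $\sum_{i\le l}I(\vartheta_{2i};\widehat\pi)\le2c_1H$. Pinsker's inequality and Cauchy–Schwarz give
$$\sum_{i\le l}\mathbb Ef_i\ge l/2-\sqrt{c_1Hl}\ge l/4.$$

The policy is dead at step $2l+1$ with probability at least $1-\prod_i(1-pf_i)\ge\frac p2\sum_if_i$. It then loses one unit at each of at least $l$ odd steps. The expected loss is at least $pl^2/8$, which proves the claim. ∎

## D Assisting technical lemmas

**Fact D.1 (Matrix Bernstein and Chernoff inequalities [Tropp, 2012]).** Let $A_\tau$ be independent positive semidefinite $d\times d$ matrices with $\|A_\tau\|\le R$, and let $A=\sum_\tau A_\tau$. If $\mathbb EA\preceq I$ and $0<x\le1$, then $\mathbb P[\|A-\mathbb EA\|\ge x]\le2de^{-3x^2/(8R)}$. In general, with $a=\lambda_{\min}(\mathbb EA)$, we have $\mathbb P[\lambda_{\min}(A)\le a/2]\le de^{-a/(8R)}$.

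**Fact D.2 (Scalar Bernstein and Chernoff inequalities).** A sum of independent centered variables, bounded by $R$ and with total variance at most $V$, exceeds $\sqrt{2Vx}+2Rx/3$ with probability at most $e^{-x}$. A sum $S$ of independent $[0,1]$-valued variables exceeds $2\mathbb ES+x$ with probability at most $e^{-x}$.

**Fact D.3 (Gaussian norms).** A $d\times d$ or $d\times1$ matrix with independent standard Gaussian entries has operator norm at most $2\sqrt d+x$, except with probability $e^{-x^2/2}$.

**Fact D.4 (Properties of zCDP [Bun and Steinke, 2016]).** Adding $\mathcal N(0,\sigma^2)$ to a statistic of sensitivity one is $1/(2\sigma^2)$-zCDP. The parameters add under adaptive composition and are preserved by post-processing. If two datasets differ in $J$ records, the output laws of a $\rho$-zCDP algorithm have KL divergence at most $\rho J^2$.
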